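# The Cost of Late or Missing Acknowledgments in Networked State Feedback with Bounded Random Delays in All Channels

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear plant is controlled by state feedback over networks with bounded random delays and packet losses. Acknowledgments may be late or absent, so minimizing an expected quadratic cost is a dual control problem. Its optimal value over all causal controllers is compared with the value of a convex reference problem.

Without disturbances, the two values coincide under convex hard constraints that can be met with a margin at finite cost. If the disturbances have width $\delta$ along one actuated direction and the margin is large enough, the average costs differ by $O(\delta)$. Without constraints, for Markov networks and i.i.d. zero-mean disturbances, the difference is bounded by an explicit function of the disturbance tail times a dimension-free constant. For uniformly conditioned plants with $n$ states and standard Gaussian disturbances, this bound is $O(\log n)$, whereas the cost is at least of order $n$. One family of examples shows that these orders cannot be improved, and that every affine controller can lose order $n$.

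## 1 Introduction

In a networked control system (NCS), the controller often transmits a sequence of future inputs, and the actuator applies the matching entry of the newest packet it holds. The linear quadratic problem is well understood if the controller is told which input was applied. It is solved for packet losses in [2], [3] and for random delays in [4]. In [5], the age of the applied packet travels with the next measurement.

Without such acknowledgments, the packets affect both the plant and what the controller learns about the network. Because of this dual effect, separation fails and optimal controllers are in general nonlinear [2], [6].

One remedy is to make the applied inputs predictable, for instance by buffering [7], [8]. This allows for constraints and disturbances, but gives up the benefit of early packets. Another is to restrict the optimization. In [6], a bound on the cost is minimized over linear controllers.

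Palmisano, Steinberger and Horn [1] treat hard constraints with delays and losses in the control, sensor and acknowledgment channels. Their predictive controller optimizes one input sequence per step and infers past delays from the exact plant equation. They prove recursive feasibility and almost sure convergence, and they identify disturbances as the main open issue. None of [1], [6]–[8] bounds the distance to the best causal controller.

Using the plant as a communication channel is an old idea; see [9] for games and [10] for stabilization. Xue and Guo [11] characterize stabilizability of jump systems whose hidden mode can be read from the state. Closest to the construction below, Epstein, Shi and Murray [12] constrain the input so that an observer can recover the fate of each control packet.

### Main Contribution

This work bounds the distance between the globally optimal cost in the three-channel model of [1], with disturbances added, and the value of a convex problem. Under the assumptions of Theorem 1:

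1. The disturbance-free problem is solved. Its optimal value is the convex value, and for polytopic constraints a quadratic program yields a controller with any prescribed accuracy.
2. With hard constraints and disturbances of width $\delta$, the dual effect costs $O(\delta)$. No Markov property is needed.
3. Without constraints, a Riccati-based controller is optimal up to an additive term. For Gaussian disturbances this term is logarithmic in the total noise power, and the constant does not depend on the dimension.

Theorem 2 gives matching lower bounds for a family of plants. They hold for all causal controllers, even if acknowledgments are only one step late. The contribution is this two-sided comparison with the global optimum; detection by means of an added input is taken from [12].

### Notation

$\|\cdot\|$ is the Euclidean or spectral norm and $\|e\|_\Lambda^2=e^T\Lambda e$. Tuples of vectors are stacked, $\mathbb 1_E$ is the indicator of an event $E$, and intervals of ages or times contain integers only.

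## 2 Considered Feedback Loop

The plant is

$$x_{k+1}=Ax_k+Bu_k+w_k,\qquad k\in\mathbb N_0, \tag{1}$$

with $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$, a given $x_0$, $B\ne0$ and $(A,B)$ stabilizable. The constraints are

$$(x_k,u_k)\in\mathcal Z\quad\text{almost surely for all }k, \tag{2}$$

where $\mathcal Z$ is closed and convex and contains the origin. With $\ell_k=x_k^TQx_k+u_k^TRu_k$ and $Q,R\succ0$, the cost $J$ is either the *total cost* $\sum_k\mathbb E\ell_k$ or the *average cost* $\limsup_{T\to\infty}\frac1T\sum_{k<T}\mathbb E\ell_k$.

### 2.1 Network Model

As in [1], each channel is described by the age of the newest packet delivered so far:

- $D_k\in[\underline d,\overline d]$ with $0\le\underline d<\overline d$, from controller to actuator;
- $H_k\in[0,\overline h]$, from sensor to controller;
- $S_k\in[1,\overline s]$, from actuator to controller. The case $S_k\equiv\infty$ of no acknowledgments is also allowed.

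Each age grows by at most one per step. The joint law of ages and disturbances is known and is not affected by the controller. Let $\tau=\overline d+\overline h$, and let $K_h\le\overline h$ be the first $k$ with $k\ge H_k$.

### 2.2 Transmitted Data Packets

At time $k$ the controller sends $\tilde u_k=(\tilde u_k^{(d)})_{\underline d\le d\le\overline d}$. As in [1], $\tilde u_k=0$ for all $k<K_h$, including negative $k$. The actuator applies

$$u_t=\tilde u_{t-D_t}^{(D_t)}. \tag{3}$$

The vectors $\tilde u_{t-d}^{(d)}$ are called the *entries for time $t$*. The actuator acknowledges the index $j_t=\max(t-D_t,-1)$.

The information set $\mathcal I_k$ consists of

- the timestamps $\max(i-H_i,-1)$ and $\max(i-S_i,-1)$ for $i\le k$,
- the indices $j_t$ for $0\le t\le k-S_k$, and
- the states $x_t$ for $0\le t\le k-H_k$.

A *controller* chooses $\tilde u_k$ as a Borel function of $\mathcal I_k$. It is *feasible* if (2) holds. The infimum of $J$ over all feasible controllers is $J^*$.

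## 3 Reference Problem and Main Result

Put $\tilde j_t=j_t$ if $j_t\ge K_h$ and $\tilde j_t=-1$ otherwise. Thus $\tilde j_t$ identifies the applied packet, except that the initial zero packets are not distinguished.

**Definition 1 (Reference Problem).** Let $\mathcal R_k$ be obtained from $\mathcal I_k$ by replacing the states with the pairs $(\tilde j_t,w_t)$, $0\le t<k-H_k$. A *reference strategy* chooses $\tilde u_k$ as a Borel function of $\mathcal R_k$, with $\tilde u_k=0$ for $k<K_h$. The infimum of $J$ over all feasible reference strategies is $J^{\rm ref}$. A strategy has *margin* $r$ if, almost surely, the closed ball of radius $r$ around every $(x_k,u_k)$ lies in $\mathcal Z$.

In the reference problem, every measurement carries the acknowledgment of the preceding input. For $H_k\equiv0$ this is a TCP-like protocol. The data $\mathcal R_k$ do not depend on the strategy, as in disturbance-feedback parametrizations [13].

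Let $P$ and $L$ be the Riccati solution and gain of the ordinary LQR $u=-Lx$. Let $\kappa\ge2$ bound the norms of $A,B,P,Q,R,Q^{-1},R^{-1}$. Fix any $c\in\mathbb R^n$ with $\|B^Tc\|=1$, and let $\xi_k=c^Tw_k$ be the disturbance along this actuated direction.

**Theorem 1.** *There is a constant $C$, depending only on $\kappa$, $\overline d$ and $\overline h$, such that the following holds.*

*a) The reference problem is convex and $J^{\rm ref}\le J^*$.*

*b) Let $w_k\equiv0$ and let $J$ be the total cost. If some reference strategy has a positive margin and finite cost, then $J^*=J^{\rm ref}$. If in addition $\mathcal Z$ is a bounded polytope, truncating the reference problem to the times $0,\dots,N$ gives a finite convex quadratic program whose value satisfies $J^{(N)}\le J^*$. For large $N$, its solution and the strategy with margin yield a feasible controller with cost at most $J^{(N)}+O(1/N)$.*

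*c) Let $J$ be the average cost, and let all $\xi_k$ lie almost surely in a fixed interval of length $\delta\ge0$. If some reference strategy has margin $r>C\delta$ and cost $J_0<\infty$, then*

$$J^*\le J^{\rm ref}+C\delta\,(r+J_0/r). \tag{4}$$

*d) Let $J$ be the average cost and $\mathcal Z=\mathbb R^{n+m}$. Let $(w_k)$ be i.i.d. with zero mean and $\omega=\mathbb E\|w_0\|^2<\infty$. Let $(D_k)$ and $(H_k,S_k)$ be homogeneous Markov chains, with these three processes independent. Assume that all non-zero transition probabilities of $(D_k)$ are at least $1/\kappa$. Then $J^{\rm ref}$ is given by a finite-dimensional Riccati recursion, and for every $a>0$ an explicit controller has cost at most*

$$J^{\rm ref}+C\psi(a),\qquad \psi(a)=a^2+\mathbb E\big[(\omega+\|w_0\|^2)\,\mathbb 1_{\{|\xi_0|\ge a/2\}}\big]. \tag{5}$$

**Admissible initial states.** Part b) covers every $x_0$ in the interior of the admissible set $\mathcal X_0$ of [1]. There the origin is interior to $\mathcal Z$. For each value of $K_h$, a point of $\mathcal X_0$ admits a feasible input sequence that is zero before $K_h+\overline d$ and ends with the LQR. Such a sequence can be sent in all entries. Taking it for $x_0/(1-\epsilon)$ and scaling by $1-\epsilon$ gives a positive margin and finite cost.

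**Gaussian disturbances.** Let $w_0$ in d) be Gaussian with $\sigma^2=\mathbb E\xi_0^2>0$. Then $\mathbb E\|w_0\|^4\le3\omega^2$ and $\mathbb P[|\xi_0|\ge a/2]\le e^{-a^2/(8\sigma^2)}$. The choice $a^2=16\sigma^2\ln(2+\omega/\sigma^2)$ and the Cauchy–Schwarz inequality give

$$0\le J^*-J^{\rm ref}\le21\,C\sigma^2\ln(2+\omega/\sigma^2). \tag{6}$$

Moreover $J^{\rm ref}\ge\omega/\kappa$, since $\mathbb E\|x_{k+1}\|^2\ge\omega$. If $w_0\sim\mathcal N(0,I_n)$ and $\|B\|\ge1/\kappa$, one can choose $c$ with $\sigma=1/\|B\|$. For fixed $\kappa,\overline d,\overline h$, the gap is then $O(\ln n)$ and $J^*/J^{\rm ref}=1+O(n^{-1}\ln n)$.

## 4 Proof for Theorem 1

Throughout, $C$ denotes constants that depend only on $\kappa,\overline d,\overline h$ and may change from line to line.

### 4.1 Convexity, Buffering and Marking

**Lemma 3 (Lower Bound).** *Every controller produces the same packets as some reference strategy, and the reference problem is convex.*

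*Proof.* The data $\mathcal R_k$ grow with $k$. Suppose that all packets before time $k$ are functions of $\mathcal R_k$. A state $x_t$ with $t\le k-H_k$ is determined by these packets and by $(\tilde j_s,w_s)_{s<t}$. Hence $\mathcal I_k$ and $\tilde u_k$ are functions of $\mathcal R_k$, and the first claim follows by induction.

The reference strategies form a vector space. For each realization, the trajectory is affine in the strategy, so the feasible set and the cost are convex. ∎

This proves a). The next lemma is the usual buffered predictor. It will be used to remove the effect of perturbations without knowledge of the delays.

**Lemma 4 (Buffered Correction).** *Put $Y_i=A^i$, $U_i=0$ for $0\le i<\tau$, and $Y_i=(A-BL)^{i-\tau}A^\tau$, $U_i=-LY_i$ for $i\ge\tau$. For a sequence $(\zeta_t)$ in $\mathbb R^n$ that vanishes for $t<-1$, let*

$$y_t=\sum_{i\ge0}Y_i\zeta_{t-1-i},\qquad v_t=\sum_{i\ge0}U_i\zeta_{t-1-i}. \tag{7}$$

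*Then $y_0=\zeta_{-1}$, $y_{t+1}=Ay_t+Bv_t+\zeta_t$, and $\gamma=\sum_i\|(Y_i,U_i)\|\le C$. Suppose that each $\zeta_s$ is available whenever $k-H_k\ge s+1$. Then $v_t$ can be added to all entries for time $t$, which adds $v_t$ to $u_t$ for every realization of the delays.*

*Proof.* The recursion follows from $Y_0=I$ and $Y_{i+1}=AY_i+BU_i$. The identity $P=Q+L^TRL+(A-BL)^TP(A-BL)$ gives $\|L\|\le\kappa$ and $\|(A-BL)^i\|^2\le\kappa^2(1-\kappa^{-2})^i$. Thus $\gamma\le C$.

The vector $v_t$ vanishes for $t<\tau$ and depends only on those $\zeta_s$ with $s+1\le t-\tau$. For $t\ge\tau$, the entries for time $t$ are sent at times $k\ge t-\overline d\ge K_h$, at which $k-H_k\ge t-\tau$. ∎

By Young's inequality, the map $\zeta\mapsto(y,v)$ has gain at most $\gamma$ in both the supremum norm and the square-sum norm.

Let $b=B^Tc$. Then $\|b\|=1$ and

$$c^T(x_{t+1}-Ax_t)=b^Tu_t+\xi_t. \tag{8}$$

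**Definition 2 (Marking and Decoding).** Fix spacings $a_t>0$, an offset $\bar\xi$ and a starting time $k_1\ge K_h$. Packets before $k_1$ are zero. For $k\ge k_1$, a nominal entry $\nu$ for time $t=k+d$ is sent as $\tilde u_k^{(d)}=\nu+\alpha b$. The *mark* $\alpha$ is the number of least modulus, positive in case of a tie, such that

$$|b^T\nu+\alpha-b^T\tilde u_{t-d'}^{(d')}|\ge a_t\qquad\text{for all }d<d'\le\overline d .$$

The *decoded age* $\hat D_t$ is the smallest $d$ that minimizes $|c^T(x_{t+1}-Ax_t)-\bar\xi-b^T\tilde u_{t-d}^{(d)}|$.

**Lemma 5 (Decoding).** *Every mark for time $t$ satisfies $|\alpha|\le\overline d a_t$. If $|\xi_t-\bar\xi|<a_t/2$, then either $\hat D_t=D_t$, or both $t-\hat D_t$ and $t-D_t$ are smaller than $k_1$.*

*Proof.* The excluded values of $\alpha$ form at most $\overline d$ open intervals of length $2a_t$. These cannot cover the real interval $[-\overline da_t,\overline da_t]$.

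Two entries for time $t$ differ by at least $a_t$ in direction $b$ unless both were sent before $k_1$. The second claim now follows from (8). ∎

### 4.2 Hard Constraints

Let $\pi_0$ be a reference strategy with margin $r$ and cost $J_0<\infty$, and put $C_1=(\kappa\gamma+1)\overline d$.

**Lemma 6 (Emulation).** *Let $\pi$ be a feasible reference strategy. Suppose that $|\xi_t-\bar\xi|<a_t/2$ almost surely and $a_t\le a$ for all $t$, and that $\theta=C_1a/r\le1$. Then there is a feasible controller whose trajectory differs from that of $(1-\theta)\pi+\theta\pi_0$ by a sequence $(e_t)$ satisfying, almost surely,*

$$\|e_t\|\le C_1a,\qquad\sum_t\|e_t\|^2\le C_1^2\sum_ta_t^2 .$$

*Proof.* Use marking with $k_1=K_h$. Let $\alpha_t$ be the mark contained in $u_t$, with $\alpha_t=0$ if $\tilde j_t=-1$. Define $y_t,v_t$ by (7) with $\zeta_t=Bb\alpha_t$ and $\zeta_{-1}=0$. The nominal entries for time $t$ are those of $(1-\theta)\pi+\theta\pi_0$ plus $v_t$.

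Once $x_{t+1}$ is received, Lemma 5 yields $\tilde j_t$, and hence $u_t$, $\alpha_t$ and $w_t$. The controller therefore knows $\mathcal R_k$ at time $k$, and the availability condition of Lemma 4 holds. So these packets define a controller.

By linearity, $e_t=(y_t,v_t+\alpha_tb)$. The two bounds follow from Lemmas 4 and 5. Since $\mathcal Z$ is convex, the mixed strategy has margin $\theta r=C_1a$. The controller is thus feasible. ∎

*Proof of c).* Let $\bar\xi$ be the midpoint of the interval, and take $a_t=a$ with $\delta<a\le r/C_1$. It suffices to consider feasible $\pi$ with $J(\pi)\le J_0$. By convexity and Minkowski's inequality, the controller of Lemma 6 has cost at most

$$\Big[\big((1-\theta)J(\pi)+\theta J_0\big)^{1/2}+\sqrt\kappa\,C_1a\Big]^2\le J(\pi)+\theta J_0+2C_1a\sqrt{\kappa J_0}+\kappa C_1^2a^2 .$$

Since $2\sqrt{J_0}\le r+J_0/r$ and $C_1a\le r$, this is at most $J(\pi)+Ca(r+J_0/r)$. Letting $a\downarrow\delta$ and taking the infimum over $\pi$ gives (4). ∎

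*Proof of b).* Take $\bar\xi=0$ and $a_t=2^{-t}a$. For each feasible $\pi$ of finite cost, Lemma 6 gives a feasible controller with total cost at most

$$\Big[\big((1-\theta)J(\pi)+\theta J_0\big)^{1/2}+2\sqrt\kappa\,C_1a\Big]^2 . \tag{9}$$

Letting $a\downarrow0$ shows that $J^*=J^{\rm ref}$.

Now let $\mathcal Z$ be a polytope whose points have norm at most $\bar z$. Each $\mathcal R_k$ takes finitely many values. The truncated problem has one packet variable for each such value and $k\le N$, and linear constraints for each network history of positive probability. It is a feasible convex quadratic program with value $J^{(N)}\le J^{\rm ref}\le J_0$. Let $(x_t^N,u_t^N)$ be an optimal trajectory.

The solution is faded out as follows. Put $\varphi_t=\max(0,1-t/N)$. Use (7) with $\zeta_t=x_{t+1}^N/N$ for $0\le t<N$ and $\zeta_t=0$ otherwise. Multiply each entry for time $t$ by $\varphi_t$ and add $v_t$. By Lemma 4, this is a reference strategy, and its trajectory is

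$$\varphi_t\,(x_t^N,u_t^N)+(y_t,v_t).$$

The first term lies in $\mathcal Z$, and the second has norm at most $\gamma\bar z/N$. Since $\sum_t\mathbb E\|\zeta_t\|^2\le\kappa J^{(N)}/N^2$, the cost is at most $(1+\kappa\gamma/N)^2J^{(N)}$.

For large $N$, mixing with $\pi_0$ with weight $\gamma\bar z/(rN)$ restores feasibility and gives cost at most $J^{(N)}+O(1/N)$. Applying (9) with $a=1/N$ completes the proof. ∎

### 4.3 Unbounded Disturbances

Assume the hypotheses of d). Decoding errors are now unavoidable in general, and their cost grows with the state. The argument rests on two facts. An error affects only the choice of a gain, and its occurrence is controlled by a disturbance that is independent of the earlier state.

#### 4.3.1 Extended State Vector

Following [1], put $\tilde H_k=\min(H_k,S_k-1)$. Let $k_0=2\tau+1+\overline s$, with $\overline s=0$ if there are no acknowledgments. For $k\ge k_0$ define

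$$\hat x_k=A^{H_k-\tilde H_k}x_{k-H_k}+\sum_{t=k-H_k}^{k-\tilde H_k-1}A^{k-\tilde H_k-1-t}Bu_t ,$$

$$z_k=(\hat x_k,\tilde u_{k-1},\dots,\tilde u_{k-\tau}),\qquad \mu_k=(H_k,S_k,D_{k-\tilde H_k-1}).$$

All inputs in the sum have been acknowledged. Hence every controller knows $z_k$ exactly, and only the last component of the *mode* $\mu_k$ may be unknown to it.

The data $\mathcal R_k$ determine $\mu_k$. They are a function of $(H_i,S_i)_{i\le k}$, $(D_t)_{t<k-\tilde H_k}$ and $(w_t)_{t<k-H_k}$. In particular, $\hat x_k=\mathbb E[x_{k-\tilde H_k}\mid\mathcal R_k]$.

Let $\mathcal N_k$ consist of $H_{k+1}$, $S_{k+1}$ and the ages $D_t$ with $k-\tilde H_k\le t\le k-\tilde H_{k+1}$. Given $\mathcal R_k$, its law depends only on $\mu_k$, and $(\mu_k,\mathcal N_k)$ determines $\mu_{k+1}$. From (1),

$$\hat x_{k+1}=A^{\tilde H_k+1-\tilde H_{k+1}}\hat x_k+\sum_{t=k-\tilde H_k}^{k-\tilde H_{k+1}}A^{k-\tilde H_{k+1}-t}Bu_t+\sum_{t=k-H_k}^{k-H_{k+1}}A^{k-\tilde H_{k+1}-t}w_t .$$

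The inputs in this formula are entries of $z_k$ or $\tilde u_k$ selected by $\mathcal N_k$. Therefore

$$z_{k+1}=F(\mu_k,\mathcal N_k)\,(z_k,\tilde u_k)+\eta_k,\qquad\|F\|\le C, \tag{10}$$

where $\eta_k$ is the last sum padded with zeros. It has zero mean given $(\mathcal R_k,\mathcal N_k)$.

Finally, let $p_d(\mu)=\mathbb P[D_{k+d}=d\mid\mu_k=\mu]$ be the probability that $\tilde u_k^{(d)}$ is applied. It is a transition probability over at most $\tau+1$ steps, so it is either zero or at least $\kappa^{-\tau-1}$.

**Lemma 7 (Solution of the Reference Problem).** *There are quadratic forms $0\le V_\mu(z)\le C\|z\|^2$, matrices $K_\mu$ and $\Lambda_\mu\succeq0$ of norm at most $C$, and numbers $0\le g_\mu\le C\omega$ such that, for every reference strategy and $k\ge k_0$,*

$$\mathbb E[\ell_k+V_{\mu_{k+1}}(z_{k+1})\mid\mathcal R_k]=V_{\mu_k}(z_k)+g_{\mu_k}+\|\tilde u_k-K_{\mu_k}z_k\|_{\Lambda_{\mu_k}}^2 . \tag{11}$$

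*The entries of $K_\mu z$ with $p_d(\mu)=0$ vanish, and $J^{\rm ref}=\lim_{T\to\infty}\frac1T\sum_{k=k_0}^T\mathbb Eg_{\mu_k}$.*

The proof is given in the Appendix.

#### 4.3.2 Control Law and Performance

**Definition 3 (Proposed Controller).** Use marking with $k_1=k_0$, $a_t=a$ and $\bar\xi=0$. The nominal packet is $K_{\hat\mu_k}z_k$. Here $\hat\mu_k=\mu_k$ if $S_k\le H_k+1$, in which case the required age has been acknowledged. Otherwise, $\hat\mu_k=(H_k,S_k,\hat D_{k-H_k-1})$.

Let $E_t=\{|\xi_t|\ge a/2\}$ and $\varepsilon=\mathbb P[E_t]$. Note that $\varepsilon\omega\le\psi(a)$.

**Lemma 8 (Excess Cost).** *There is $\varepsilon_0>0$, depending only on $\kappa,\overline d,\overline h$, such that the proposed controller has cost at most $J^{\rm ref}+C\psi(a)$ if $\varepsilon\le\varepsilon_0$.*

*Proof.* By Lemma 3, the controller is a reference strategy, so (11) applies. Put $e_k=\tilde u_k-K_{\mu_k}z_k$. By (10) and Lemma 5,

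$$\|z_{k+1}\|\le C\Big(\|z_k\|+a+\sum_{s=k-\overline h}^k\|w_s\|\Big). \tag{12}$$

In particular, all $z_k$ are square integrable.

*Step 1: decoding errors.* For $k\ge k_0+\tau+1$, Lemma 5 shows that $\hat\mu_k\ne\mu_k$ requires one of the events $E_t$ with $k-\overline h-1\le t\le k-1$. Hence

$$\|e_k\|^2\le Ca^2+C\sum_{t=k-\overline h-1}^{k-1}\mathbb 1_{E_t}\|z_k\|^2 .$$

For each such $t$, iterating (12) gives

$$\|z_k\|^2\le C\Big(\|z_t\|^2+a^2+\sum_{s=t-\overline h}^{k-1}\|w_s\|^2\Big).$$

The event $E_t$ is independent of $z_t$ and of $w_s$ for $s\ne t$. Therefore

$$\mathbb E\|e_k\|^2\le C\psi(a)+C\varepsilon\sum_{t=k-\overline h-1}^{k-1}\mathbb E\|z_t\|^2 . \tag{13}$$

*Step 2: the cost controls the extended state.* Jensen's inequality gives $\mathbb E\|\hat x_k\|^2\le\sum_{i=0}^{\overline h}\mathbb E\|x_{k-i}\|^2$. An entry with $p_d(\mu_k)>0$ is applied with conditional probability at least $\kappa^{-\tau-1}$. An entry with $p_d(\mu_k)=0$ equals the corresponding entry of $e_k$. In both cases,

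$$\|\tilde u_k^{(d)}\|^2\le\kappa^{\tau+1}\,\mathbb E[\|u_{k+d}\|^2\mid\mathcal R_k]+\|e_k\|^2 . \tag{14}$$

*Step 3: closing the estimates.* Let $\Sigma_T^z$, $\Sigma_T^e$ and $\Sigma_T^\ell$ be the sums of $\mathbb E\|z_k\|^2$, $\mathbb E\|e_k\|^2$ and $\mathbb E\ell_k$ over $k_0\le k\le T$. Write $O(1)$ for terms bounded independently of $T$. From (13), (11), Step 2 and (12), in this order,

$$\begin{aligned}
\Sigma_T^e&\le C\,(T\psi(a)+\varepsilon\Sigma_T^z)+O(1),\\
\Sigma_T^\ell&\le\textstyle\sum_{k=k_0}^T\mathbb Eg_{\mu_k}+C\Sigma_T^e+O(1),\\
\Sigma_T^z&\le C\,(\Sigma_{T+\overline d}^\ell+\Sigma_T^e)+O(1),\\
\Sigma_{T+\overline d}^z&\le C\Sigma_T^z+O(1).
\end{aligned}$$

Together with $g_\mu\le C\omega$, these give

$$\Sigma_T^z\le C_2\big(T\omega+T\psi(a)+\varepsilon\Sigma_T^z\big)+O(1)$$

with $C_2$ depending only on $\kappa,\overline d,\overline h$.

Put $\varepsilon_0=1/(2C_2)$. For $\varepsilon\le\varepsilon_0$ it follows that $\Sigma_T^z\le CT(\omega+\psi(a))+O(1)$. The first inequality then gives $\Sigma_T^e\le CT\psi(a)+O(1)$. The second inequality and Lemma 7 finish the proof. ∎

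If $\varepsilon>\varepsilon_0$, use the buffered controller $u_t=v_t$ of Lemma 4 with $\zeta_{-1}=x_0$ and $\zeta_t=w_t$. Its inputs do not depend on the delays, so it can compute $w_t$ from the received states. Its average cost is at most $\kappa\gamma^2\omega\le\kappa\gamma^2\psi(a)/\varepsilon_0$. This proves d) and completes the proof of Theorem 1.

## 5 Example with Matching Lower Bounds

The plant has three state blocks and two input blocks, each in $\mathbb R^M$:

$$x_{1,k+1}=x_{2,k}+u_{1,k}+w_{1,k},\qquad x_{2,k+1}=x_{3,k}+u_{2,k}+w_{2,k},\qquad x_{3,k+1}=w_{3,k}.$$

Let $x_0=0$, $Q=I$, $R=I$, $H_k\equiv0$ and $S_k\equiv2$. The age $D_k\in[0,3]$ is a stationary Markov chain with transition matrix

$$\begin{bmatrix}0&1&0&0\\0&\frac12&\frac12&0\\0&\frac13&\frac13&\frac13\\1&0&0&0\end{bmatrix}$$

and stationary distribution $(1,4,3,1)/9$. The number $\kappa$ can be chosen independently of $M$.

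The disturbances are i.i.d., square integrable and independent of the ages. The pair $(w_{1,k},w_{2,k})$ is independent of $w_{3,k}$ and has a density $\rho$ that is a non-increasing function of the norm. Let $\xi$ be its first coordinate, and let $\omega_3=\mathbb E\|w_{3,k}\|^2$. The cost is the average cost.

**Theorem 2.** *a) If there are no constraints and $\mathbb Ew_{3,k}=0$, then*

$$J^*-J^{\rm ref}\ge\frac1{2400}\,\inf_{a\ge0}\big\{a^2+\omega_3\,\mathbb P[|\xi|\ge a/2]\big\}. \tag{15}$$

*Every controller that is affine in the received states has cost at least $J^{\rm ref}+\omega_3/1200$, even if its coefficients depend on time and on the acknowledgments.*

*b) Let $M=1$, let $w_{3,k}$ be uniform on $\{0,10\}$, and let $\rho$ be uniform on a disc of diameter $\delta\in(0,1]$. Under the constraints $\|u_k\|_\infty\le1$ and $\|x_k\|_\infty\le20$, one has $J^*-J^{\rm ref}\ge\delta/3456$.*

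Theorem 1, with $c$ the first unit vector, matches these bounds.

- For $w_k\sim\mathcal N(0,I_n)$ with $n=3M$, the infimum in (15) is of order $\ln n$. With (6), the gap is $\Theta(\ln n)$. Affine controllers lose at least $n/3600$.
- In a), $\psi(a)\le a^2+2\omega_3\mathbb P[|\xi|\ge a/2]+2\mathbb E\|(w_{1,k},w_{2,k})\|^2$. So for every fixed $\rho$, the infimum in (15) is the exact order of the gap as $\omega_3\to\infty$. For tails $\mathbb P[|\xi|\ge a]\asymp a^{-p}$ with $p>2$, this order is $\omega_3^{2/(2+p)}$.
- In b), the zero strategy has margin $1$ and cost bounded uniformly in $\delta$. With (4), the gap is $\Theta(\delta)$ as $\delta\to0$.

The idea of the proof is that the best entries of ages 2 and 3 coincide, although these ages predict different futures. A controller must either pay to separate the entries or pay for confusing the ages. Finitely many initial times are ignored below, since they do not affect average costs.

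### 5.1 A Reference Strategy

Let $\mathcal G_t$ be generated by the whole sequence $(D_k)$ and by $(w_s)_{s<t-D_t}$. These $\sigma$-algebras increase with $t$. By Lemma 3, the input $u_t$ of any controller is $\mathcal G_t$-measurable.

Write $x_{2,t}^*=x_{3,t-1}+u_{2,t-1}^*+w_{2,t-1}$ and $m_t=\mathbb E[x_{2,t}^*\mid\mathcal G_t]$, where

- in case a), $u_{2,t}^*=-\frac35x_{3,t}\mathbb 1_{\{D_t=0\}}$ and $u_{1,t}^*=-m_t/2$;
- in case b), $u_{2,t}^*=0$ if $D_t=0$ and $x_{3,t}=0$, and $u_{2,t}^*=-1$ otherwise; moreover, $u_{1,t}^*=\max(-1,-m_t/2)$.

These inputs are produced by a reference strategy $\pi^*$, as the three cases for $D_t$ show.

- If $D_t=0$, then $m_t=x_{2,t}^*$ and $x_{3,t}$ are determined by $\mathcal R_t$.
- If $D_t=1$, then $m_t=x_{3,t-1}+u_{2,t-1}^*$. This is determined by $\mathcal R_{t-1}$, because $D_{t-1}=0$ is equivalent to $D_{t-2}=3$.
- If $D_t\ge2$, then $D_{t-1}\ge1$. Thus $m_t=0$ in a) and $m_t=4$ in b). So $u_t^*$ equals a constant $u^\circ$, namely $0$ in a) and $(-1,-1)$ in b).

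In b), $\pi^*$ satisfies the constraints. Hence $J^{\rm ref}\le J(\pi^*)$ in both cases.

### 5.2 Cost of Deviating

Consider a feasible controller with finite cost $J$, and put $\Delta_t=u_t-u_t^*$. The controlled part of the cost can be grouped into the terms

$$f_t=\|u_{2,t-1}\|^2+\|x_{2,t}\|^2+\|u_{1,t}\|^2+\|x_{1,t+1}\|^2 .$$

Expanding around $\pi^*$ and conditioning gives

$$\mathbb E[f_t-f_t^*]\ge\mathbb E\big[\|\Delta_{1,t}\|^2+\|\Delta_{2,t-1}\|^2+2\lambda_{1,t}^T\Delta_{1,t}+2\lambda_{2,t-1}^T\Delta_{2,t-1}\big],$$

where

$$\lambda_{1,t}=2u_{1,t}^*+m_t,\qquad\lambda_{2,t-1}=\mathbb E[u_{2,t-1}^*+2m_t+u_{1,t}^*\mid\mathcal G_{t-1}].$$

In a), both multipliers vanish.

In b), $\lambda_{1,t}$ is non-negative, vanishes unless $u_{1,t}^*=-1$, and equals $2$ if $D_t\ge2$. Likewise, $\lambda_{2,t-1}=0$ if $u_{2,t-1}^*=0$, since then $D_t=1$ and $m_t=0$. Otherwise $\lambda_{2,t-1}\ge-1+8-1=6$. Feasibility gives $\Delta_{i,t}\ge0$ whenever $u_{i,t}^*=-1$.

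With $\beta=0$ in a) and $\beta=4$ in b), it follows that

$$J-J^{\rm ref}\ge\limsup_{T\to\infty}\frac1T\sum_{t<T}\epsilon_t,\qquad\epsilon_t=\mathbb E\big[\|\Delta_t\|^2+\beta\|\Delta_t\|\mathbb 1_{\{D_t\ge2\}}\big]. \tag{16}$$

### 5.3 Separating or Confusing Two Ages

The remaining step is Le Cam's two-point argument. Fix $k$, and let $\mathcal A$ be generated by $(D_t,w_t)_{t\le k-2}$ and $x_{3,k}=w_{3,k-1}$. Condition on $\mathcal A$ and restrict to the event $D_{k-2}=2$, which has probability $1/3$.

Let $u^{[2]}$ and $u^{[3]}$ be the entries for time $k-1$ with ages 2 and 3, and put $\hat a=\|u^{[2]}-u^{[3]}\|$. They are functions of $(D_t,w_t)_{t\le k-2}$ and hence independent of $x_{3,k}$. Each is applied with conditional probability $1/3$, and the target is $u^\circ$ in both cases. So the conditional contribution to $\epsilon_{k-1}$ is at least $\hat a^2/6+\beta\hat a/3$.

Now consider the events

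$$\mathcal B_2=\{(D_{k-1},D_k,D_{k+1})=(2,1,1)\},\qquad\mathcal B_3=\{(D_{k-1},D_k,D_{k+1})=(3,0,1)\}.$$

Their conditional probabilities are $1/18$ and $1/3$. On both, $u_{k+1}=\tilde u_k^{(1)}$. This entry is a function of $\mathcal A$ and of $u_{k-1}+(w_{1,k-1},w_{2,k-1})$, and the latter has density $\rho(\cdot-u^{[i]})$ on $\mathcal B_i$.

The values of $u_{k+1}^*$ on the two events are functions of $x_{3,k}$. Their distance $\chi$ is $\frac3{10}\|x_{3,k}\|$ in a) and $\frac12\mathbb 1_{\{x_{3,k}=0\}}$ in b). The squared distances from any vector to these two values add up to at least $\chi^2/2$. Since $\rho$ is radially non-increasing,

$$\int\min\big(\rho(y-u^{[2]}),\rho(y-u^{[3]})\big)\,dy=\mathbb P[|\xi|\ge\hat a/2],$$

where $\hat a$ is held fixed on the right. The conditional contribution to $\epsilon_{k+1}$ is therefore at least $\frac{\chi^2}{36}\mathbb P[|\xi|\ge\hat a/2]$.

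Average over $x_{3,k}$, add the two contributions, and use (16). Each $\epsilon_t$ is counted at most twice, so

$$J-J^{\rm ref}\ge\frac16\inf_{a\ge0}\Big\{\frac{a^2}6+\frac{\beta a}3+\frac{\mathbb E\chi^2}{36}\,\mathbb P[|\xi|\ge a/2]\Big\}. \tag{17}$$

In a), $\mathbb E\chi^2=9\omega_3/100$, which gives (15).

In b), $\mathbb E\chi^2=1/8$, and the density of $\xi$ is at most $4/(\pi\delta)$. For $a\le\delta/4$, the last term in (17) is thus at least $1/576$. For $a>\delta/4$, the middle term is at least $\delta/3$. This proves b).

For an affine controller in a), the first block of $\tilde u_k^{(1)}$ is $\Gamma x_{3,k}$ plus a term that is independent of $x_{3,k}$ given the ages. The matrix $\Gamma$ depends only on $k$ and $(D_t)_{t\le k-2}$. The targets on $\mathcal B_2$ and $\mathcal B_3$ are $-x_{3,k}/2$ and $-x_{3,k}/5$. Since $x_{3,k}$ has zero mean,

$$\epsilon_{k+1}\ge\frac13\cdot\frac1{18}\cdot\frac{\mathbb E\chi^2}2=\frac{\omega_3}{1200}.$$

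With (16), this completes the proof of Theorem 2. ∎

## 6 Conclusion and Further Work

Under the assumptions of Theorem 1, a controller can be designed as if every measurement carried an acknowledgment, and then implemented by marking its packets. The loss is arbitrarily small without disturbances and at most linear in the disturbance width under hard constraints. In the unconstrained Gaussian case it is at most logarithmic in the noise power. Theorem 2 shows that no other design improves these worst-case orders.

The lower bounds concern one family of systems, and other systems may have a smaller gap. The constant $C$ can grow exponentially with the delay bounds, and the quadratic program in Theorem 1b) can grow exponentially with $N$. The proofs use exact state measurements and bounded ages. With noisy partial measurements, a decoding error would also corrupt the state estimate, so the argument of Lemma 8 does not carry over directly.

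## Appendix: Proof of Lemma 7

The argument is standard dynamic programming for jump systems (compare [4], [5], [14]). It is included because constants independent of the dimension are needed.

**Recursion.** Write

$$x_k=A^{\tilde H_k}\hat x_k+\sum_{t=k-\tilde H_k}^{k-1}A^{k-1-t}Bu_t+\sum_{t=k-H_k}^{k-1}A^{k-1-t}w_t .$$

This shows that $\mathbb E[\ell_k\mid\mathcal R_k]=\bar\ell_{\mu_k}(z_k,\tilde u_k)+\ell^0_{\mu_k}$, where $\bar\ell_\mu$ is a non-negative quadratic form and $0\le\ell_\mu^0\le C\omega$. Starting from $V^0_\mu=0$, define

$$\begin{aligned}
q_\mu^{i+1}(z,\tilde u)&=\bar\ell_\mu(z,\tilde u)+\mathbb E\big[V_{\mu_{k+1}}^i\big(F(\mu,\mathcal N_k)(z,\tilde u)\big)\,\big|\,\mu_k=\mu\big],\\
V_\mu^{i+1}(z)&=\min_{\tilde u}q_\mu^{i+1}(z,\tilde u),\\
g_\mu^{i+1}&=\ell_\mu^0+\mathbb E\big[V_{\mu_{k+1}}^i(\eta_k)\,\big|\,\mu_k=\mu\big].
\end{aligned}$$

This is a coupled Riccati recursion over finitely many modes. The value $q_\mu^i(z,\tilde u)$ is the least expected cost over $i$ steps without disturbances, starting from $(z_k,\mu_k)=(z,\mu)$ with first packet $\tilde u$. In particular, it is non-decreasing in $i$.

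**Uniform bound.** Put $t_1=k+\overline d+1$. In all packets after time $k$, set the entries for times $t<t_1+\tau$ to zero, and set those for $t\ge t_1+\tau$ to $-L(A-BL)^{t-t_1-\tau}A^\tau x_{t_1}$. This is causal, because $x_{t_1}$ is known from time $t_1+\overline h$ on. Up to time $t_1$, all states and inputs have norm at most $C\|(z,\tilde u)\|$. Lemma 4 bounds the remaining cost, so

$$q_\mu^i(z,\tilde u)\le C\|(z,\tilde u)\|^2 .$$

Hence $q^i_\mu$, $V^i_\mu$ and $g^i_\mu$ increase to limits $q_\mu$, $V_\mu$ and $g_\mu$, with $V_\mu(z)\le C\|z\|^2$ and $g_\mu\le C\omega$.

**Gains.** Entries with $p_d(\mu)=0$ are almost surely never applied, so $q_\mu^i$ does not depend on them. For $i>\overline d$,

$$q_\mu^i(z,\tilde u)\ge\kappa^{-\tau-2}\sum_{d:\,p_d(\mu)>0}\|\tilde u^{(d)}\|^2 .$$

This uniform coercivity allows the limit and the minimum to be exchanged, so $V_\mu=\min_{\tilde u}q_\mu$. Let $K_\mu z$ be the unique minimizer whose entries with $p_d(\mu)=0$ vanish. It is linear in $z$, and $\|K_\mu z\|^2\le\kappa^{\tau+2}V_\mu(z)\le C\|z\|^2$.

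Let $\Lambda_\mu$ be the $\tilde u$-block of $q_\mu$. Then $\|\Lambda_\mu\|\le C$ and

$$q_\mu(z,\tilde u)=V_\mu(z)+\|\tilde u-K_\mu z\|_{\Lambda_\mu}^2 .$$

Since $\eta_k$ has zero conditional mean, (10) gives (11).

**Value.** The modes form a finite Markov chain, so $g=\lim_T\frac1T\sum_{k=k_0}^T\mathbb Eg_{\mu_k}$ exists. For every reference strategy,

$$\mathbb E[\ell_k+V_{\mu_{k+1}}^i(z_{k+1})\mid\mathcal R_k]\ge V_{\mu_k}^{i+1}(z_k)+g_{\mu_k}^{i+1}.$$

Backward induction yields $\sum_{k=k_0}^{T-1}\mathbb E\ell_k\ge\sum_{k=k_0}^{T-1}\mathbb Eg_{\mu_k}^{T-k}$. Since $g_\mu^i\uparrow g_\mu$ for each of the finitely many modes, $J^{\rm ref}\ge g$.

By (11) and $V_\mu\ge0$, the strategy with zero packets before $k_0$ and $\tilde u_k=K_{\mu_k}z_k$ afterwards has cost at most $g$. Thus $J^{\rm ref}=g$. ∎
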